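# Logarithmic Limits on Sensitivity Analyses for Monotone Dose-Response Curves Seen Through a Confounded Gaussian Proxy

Claude

*Autonomous unpublished manuscript*

## Abstract

The continuous marginal sensitivity model (CMSM) of Jesson et al. bounds a dose-response curve when hidden confounding changes the propensity density by at most a factor $\Lambda$. For bounded outcomes, their interval and its sharp refinement have width $O(\Lambda-1)$. In their climate application, however, the dose is seen only through a proxy that the confounders also affect. We show that no method can keep a width of this order in that setting, and we find the best possible width as $\Lambda\downarrow1$.

We assume outcomes in $[0,1]$, a continuous nondecreasing curve, and a known Gaussian law, with standard deviation $\sigma$, for the dose given the proxy. The data are assumed to admit an unconfounded explanation, with curve $\mu_0$, whose outcome laws overlap across doses. Put $L=\log(1/(\Lambda-1))$. If $\mu_0'$ is continuous and positive with tails $\exp\{-(\sinh^2\theta+o(1))t^2/2\sigma^2\}$, the identified set at a dose $t_0$ has width
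$$(1+o(1))\,2\pi\sigma\mu_0'(t_0)\sqrt{\frac{\theta}{L\sinh 2\theta}} .$$
If instead the slope is continuous and positive on a bounded interval around $t_0$ and zero outside it, the width is asymptotic to an explicit multiple of $(\log L)/L$. One binary confounder attains both limits.

## 1 Introduction

The dose that matters is often not the dose that is recorded. Economists see reported income. Epidemiologists see pollution at a monitoring station. Climate scientists who study the effect of aerosol on clouds see aerosol optical depth (AOD), an optical measurement that also responds to the surrounding weather. In each case a hidden variable can influence the dose, the outcome, and the measurement.

Jesson et al. [JDM+22] introduced the CMSM to quantify hidden confounding of a continuous treatment, and applied it with AOD as the treatment. They point out that AOD is a confounded proxy for aerosol, draw the corresponding causal diagram (their Figure 3b), and leave its analysis to future work. Their bounds have since been made sharp for an exactly observed dose [FMF23, BSJ+24]. All of these intervals shrink linearly as $\Lambda\downarrow1$, so weak confounding means little ignorance.

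We ask how much of this survives when the proxy is confounded. We grant the analyst unlimited data, a one-dimensional dose, the exact joint law of dose and proxy, and the knowledge that the curve is monotone. With Gaussian error, the curve is then point identified at $\Lambda=1$. Under the assumptions of Section 2, we prove the following.

- Wherever the curve has a continuous positive slope, the identified set shrinks more slowly than every power of $\Lambda-1$.
- Its width has an exact first-order expression when the slope has a Gaussian or zero tail rate (Theorem 1), and when the slope is confined to a bounded interval (Theorem 2). The width at one dose depends on how fast the curve flattens at remote doses.
- A binary confounder attains these widths while reproducing the observed law exactly. Explicit valid intervals match them from above.
- Gaussian error is not needed for the loss of linearity. Any bounded error density forces a width of order at least $\sqrt{\Lambda-1}$ at a dose with continuous positive slope (Proposition 2).

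Section 5 gives an example at $\Lambda=1.01$, the value that [JDM+22] obtain by omitting one meteorological covariate. Their interval would have width $0.010$ if the dose were observed. With a confounded proxy, every valid interval has width at least $0.265$, more than half of the total effect.

## 2 Problem Setting

We fix a covariate value and suppress it, so the target is a conditional average potential outcome function. Let $T\in\mathbb R$ be the true dose and $W\in\mathbb R$ its proxy. The potential outcomes $Y_t\in[0,1]$ are jointly measurable, and the proxy has no effect on them. We observe $W$ and $Y=Y_T$. The target is $\mu(t_0)$, where $\mu(t)=\mathbb E[Y_t]$.

Write $\varphi_\sigma$ for the $\mathcal N(0,\sigma^2)$ density, $\varphi=\varphi_1$, and $\Phi$ for the standard normal distribution function.

**Assumption 1 (calibration).** The law of $(T,W)$ is known, $W$ has a positive density, and $T\mid W=w\sim\mathcal N(w,\sigma^2)$ with $\sigma>0$.

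This covers Gaussian Berkson error. After an affine change of $W$, it also covers classical Gaussian error on a Gaussian dose.

**Assumption 2 (nominal fit).** There are laws $Q^0_t$ on $[0,1]$, with continuous nondecreasing mean $\mu_0(t)$, such that
$$P(Y\in\cdot\mid W=w)=\int Q_t^0\,\varphi_\sigma(t-w)\,dt .$$
Moreover, $Q_t^0\ge G$ for all $t$, where $G$ is a nonzero measure that is not concentrated at one point.

The first part says that the data could be unconfounded. The curve $\mu_0$ is what an analyst would report under ignorability. The second part holds if the outcome densities are uniformly bounded below on a common interval. It also holds for a binary outcome with $\mu_0$ bounded away from $0$ and $1$.

## 3 Methods

We apply the CMSM to the pair $(T,W)$. Let $Q_t$ be the law of $Y_t$, and let $Q_{t,w}$ be the law of $Y$ given $T=t$ and $W=w$.

**Definition 1 (proxy CMSM).** A model satisfies the proxy CMSM with parameter $\Lambda\ge1$ if
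$$\Lambda^{-1}Q_{t,w}\le Q_t\le\Lambda Q_{t,w}\qquad\text{for almost every }(t,w).$$

**Remark.** By Bayes's rule, this bounds $p(t,w)/p(t,w\mid y_t)$, as in [JDM+22]. It holds whenever a hidden variable $U$ makes the potential outcomes independent of $(T,W)$ and satisfies
$$\Lambda^{-1}\le p(t,w\mid u)/p(t,w)\le\Lambda. \tag{1}$$

Call a model *admissible* if it satisfies Definition 1, has the given laws of $(T,W)$ and $(W,Y)$, and has a continuous nondecreasing curve $\mu$. Mixtures of admissible models are admissible, so the attainable values of $\mu(t_0)$ form an interval. Let $\omega(\Lambda)$ be its width. No valid bound is narrower. With finitely many covariate strata, each treated in this way, the width for the population curve is the average of the stratum widths.

**Proposition 1.** *Let Assumptions 1 and 2 hold.*

1. *In every admissible model, the CMSM interval computed with $W$ as the treatment contains the blurred curve $(\mu*\varphi_\sigma)(w)$ for almost every $w$. Also,*
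$$\|(\mu-\mu_0)*\varphi_\sigma\|_\infty\le\Lambda-1. \tag{2}$$
2. *If $Q_{t,w}$ is also required not to depend on $w$, the width is at most $2(\Lambda-1)$.*
3. *If monotonicity is dropped from admissibility, the width is bounded below by a positive constant, uniformly in $\Lambda>1$.*

The proof is in Appendix A. By part 2, measurement error that is unrelated to the outcome given the dose preserves the linear width. By part 3, a confounded proxy makes some restriction on the curve necessary.

### 3.1 The Width of the Ignorance Interval

Throughout, $L=\log(1/(\Lambda-1))$, and $\sim$ means that the ratio tends to one.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose that $\mu_0'$ is continuous and positive on $\mathbb R$, and that for some $\theta\in[0,\infty)$,*
$$\lim_{|t|\to\infty}\frac{-2\sigma^2\log\mu_0'(t)}{t^2}=\sinh^2\theta .$$
*Then, as $\Lambda\downarrow1$,*
$$\omega(\Lambda)\sim2\pi\sigma\,\mu_0'(t_0)\sqrt{\frac{\theta}{L\,\sinh2\theta}},$$
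*where $\theta/\sinh2\theta$ is read as $1/2$ at $\theta=0$.* Proof in Appendix C.

Logistic and arctangent curves have $\theta=0$, and the width is asymptotic to $\pi\sigma\mu_0'(t_0)\sqrt{2/L}$. A probit curve of scale $\tau$ has $\sinh\theta=\sigma/\tau$.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Suppose that $\mu_0'$ is continuous and positive on a bounded interval $(t_-,t_+)$ containing $t_0$. Then*
$$\liminf_{\Lambda\downarrow1}\ \frac{L}{\log L}\,\omega(\Lambda)\ \ge\ \pi\sqrt{(t_0-t_-)(t_+-t_0)}\;\mu_0'(t_0).$$
*If $\mu_0$ is constant on each side of this interval, the limit exists and equality holds.* Proof in Appendix D.

Both theorems remain true if we admit only models in which (1) holds for a fair binary $U$ that shifts the mean outcome by a constant. The lower bounds use only such models.

**Remark.** Neither constant involves the outcome laws beyond their means, and the constant in Theorem 2 does not involve $\sigma$. The tails enter because the extremal curves are nearly staircases. A jump at $t_0$ is hidden by compensating jumps at distant doses. Monotonicity allows those jumps only to the extent that $\mu_0$ still rises there.

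**Remark.** The lower bounds hold at every sample size. A confidence interval with coverage $1-\alpha$ over the admissible models contains each attainable value with probability at least $1-\alpha$. By Fubini's theorem, its expected length is at least $(1-\alpha)\omega(\Lambda)$.

### 3.2 Constructing the Confounder

The next lemma is a converse to (2) for small perturbations. It matches the whole observed law, beyond the regression function.

**Lemma 1.** *Under Assumptions 1 and 2, there is $c>0$, depending only on $G$, with the following property. Let $1<\Lambda\le2$, and let $D$ be measurable with*
$$\|D\|_\infty\le c,\qquad\|D*\varphi_\sigma\|_\infty\le c(\Lambda-1).$$
*Then some model with the given laws of $(T,W)$ and $(W,Y)$ satisfies (1) for a fair binary $U$ and has curve $\mu_0+D-d$. Here $d$ is a constant with $|d|\le\|D*\varphi_\sigma\|_\infty$.* Proof in Appendix A.

### 3.3 An Interval That Attains the Limit

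Call $(F^-,F^+)$ a *bracket* if

- $F^\pm(t)=\int_t^\infty(k^\pm*\varphi_\sigma)$ for some $k^\pm\in L^1$ with $\int k^\pm=1$, and
- $F^-(t)\le\mathbf 1\{t<t_0\}\le F^+(t)$ for all $t\ne t_0$.

**Lemma 2.** *Let Assumptions 1 and 2 hold, and put $\widetilde\mu(w)=\mathbb E[Y\mid W=w]$. For every bracket and every admissible model,*
$$\int k^-\widetilde\mu-(\Lambda-1)\|k^-\|_1\ \le\ \mu(t_0)\ \le\ \int k^+\widetilde\mu+(\Lambda-1)\|k^+\|_1 .$$
*The width of this interval is*
$$\int(F^+-F^-)\,d\mu_0+(\Lambda-1)\big(\|k^+\|_1+\|k^-\|_1\big). \tag{3}$$

The proof is in Appendix A. Appendices B to D construct brackets, tuned to $\mu_0$, for which (3) attains the widths in Theorems 1 and 2. Two weighted integrals of the observed regression therefore suffice to first order.

### 3.4 Other Error Distributions

**Proposition 2.** *In Assumptions 1 and 2, replace $\varphi_\sigma$ by a density with a bounded weak derivative of order $j\ge0$. If $\mu_0'$ is continuous and positive near $t_0$, then*
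$$\liminf_{\Lambda\downarrow1}\ (\Lambda-1)^{-1/(j+2)}\,\omega(\Lambda)>0 .$$

The proof is in Appendix A. The exponent is $1/2$ for uniform error and $1/3$ for Laplace error. We do not prove matching upper bounds for these cases.

## 4 Related Works

**Sensitivity Analyses for Continuous Treatments.** The CMSM extends the model of [Tan06]. Sharp bounds were found for binary treatments by [DG23], and for continuous treatments by [FMF23] and [BSJ+24]. Related models and estimators appear in [BKVW22], [MHJ+23] and [DT25]. These works take the dose to be observed.

**Mismeasured Treatments.** When the error is unrelated to the outcome given the dose, deconvolution identifies the curve, and Gaussian error leads to logarithmic estimation rates [FT93, HZ23]. Sensitivity analyses for outcome-related error include [IY10] and [VL19], which concern scalar effect measures.

The closest work treats nonparametric instrumental variable regression, with $W$ in the role of the instrument. Deaner [Dea19] shows that arbitrarily small violations of instrument validity can cause large bias. Part 3 of Proposition 1 is an instance of that phenomenon. Chetverikov and Wilhelm [CW17] show that monotonicity regularizes the problem. A modulus of order $L^{-1/2}$ is also familiar from Gaussian deconvolution [Ngu13]. Our contribution is the exact asymptotic width at a given curve, including its dependence on the tails, and its attainment within the CMSM. We know of no earlier result giving these constants.

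**Quadrature and One-Sided Approximation.** Gauss quadrature is used to approximate Gaussian mixtures in [WV10] and [MWY24]. The latter finds the orders of the number of atoms needed, including $L/\log L$ for bounded support. To obtain the constant in Theorem 1, we use the Gauss rule of a different Gaussian weight and then reweight its atoms. Our brackets adapt the Chebyshev–Markov–Stieltjes construction [Akh65, KS66], and for $\theta=0$ they are Beurling's [Vaa85]. Lemma 4 is a form of Mehler's formula.

## 5 Examples

### 5.1 Synthetic

We check the size of the effect at fixed $\Lambda$. Let $\sigma=1$, $t_0=0$, let $W$ be symmetric about zero, and let $Y$ be binary with $\mu_0(t)=1/4+\Phi(t)/2$. The total effect is $1/2$, and $\sinh\theta=1$.

Let $\mu_h$ be the staircase that is symmetric about $(0,1/2)$ and jumps by $h\varphi(ih)/2$ at each $ih$, $i\in\mathbb Z$. Put $D=\mu_h-\mu_0$ and $S_h=\sum_{j\ge1}e^{-\pi^2j^2/h^2}$. Since
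$$\varphi(t)\varphi(w-t)=\varphi_{\sqrt2}(w)\,\varphi_{1/\sqrt2}(t-w/2),$$
Poisson summation gives $|(D*\varphi)'|\le S_h\varphi_{\sqrt2}$. The function $D*\varphi$ is odd, so $\|D*\varphi\|_\infty\le S_h/2$.

For $u=\pm1$, set
$$P(U=u\mid T,W)=\tfrac12\{1-5u\,(D*\varphi)(W)\},\qquad P(Y_t=1\mid U=u,T,W)=\mu_h(t)+u/5 .$$
These are probabilities for the values of $h$ below. The model reproduces the observed law, and it satisfies (1) when $S_h<\frac25(1-1/\Lambda)$. Making the jumps continuous, as in Lemma 3 of the appendix, gives $\omega(\Lambda)\ge h\varphi(0)/2$.

| $\Lambda$ | Width of [JDM+22], dose observed | $h$ | Lower bound on $\omega(\Lambda)$ | Leading term of Theorem 1 |
|---|---|---|---|---|
| 1.1 | 0.095 | 1.72 | 0.343 | 0.461 |
| 1.01 | 0.010 | 1.33 | 0.265 | 0.326 |
| 1.001 | 0.001 | 1.12 | 0.223 | 0.266 |
| 1.0001 | 0.0001 | 0.98 | 0.195 | 0.231 |

The second column is $(\Lambda^2-1)/(\Lambda^2+1)$. Reducing $\Lambda-1$ by a factor of a thousand does not halve the lower bound.

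### 5.2 Aerosol-Cloud Effects from Satellite Data

**Discussion.** In our model, a CMSM band computed from calibrated AOD is valid for the aerosol response blurred by the retrieval error. Theorems 1 and 2 give the cost of removing the blur. Controlling for more weather variables, in the hope of lowering $\Lambda$, narrows the interval very slowly. A proxy whose error is unrelated to the outcome given the dose restores the linear width.

**Limitations.** The example is not fitted to satellite data, and the theorems do not quantify their error terms. We treat a scalar dose, whereas aerosol has several dimensions. The extremal confounder has a small oscillating effect on the law of the proxy. The CMSM permits this, but a parametric model of that effect, or a known bound on the derivatives of $\mu$, could give narrower intervals.

## A Breaking Down the Proxy CMSM

In all appendices we apply $t\mapsto(t-t_0)/\sigma$ to both dose and proxy. Thus $t_0=0$ and $\sigma=1$, and the new slope at zero is the old $\sigma\mu_0'(t_0)$. The tail parameter $\theta$ and the constant in Theorem 2 are unchanged.

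**Proof of Lemma 1.** Let $\bar y$ be the mean of the normalized measure $G$, and put
$$\chi(y)=\frac{y-\bar y}{\int(y'-\bar y)^2\,dG(y')},\qquad b=\frac1{2\sup_{[0,1]}|\chi|},\qquad c=\frac b4 .$$
Then $\int\chi\,dG=0$ and $\int y\chi\,dG=1$. Define
$$d=\mathbb E[(D*\varphi)(W)],\qquad r(w)=\frac{d-(D*\varphi)(w)}b .$$
We have $\mathbb E\,r(W)=0$ and $|r|\le(\Lambda-1)/2\le1-1/\Lambda$.

Draw $(T,W)$ from its given law. Then draw $U\in\{-1,1\}$ with $P(U=u\mid T,W)=(1+ur(W))/2$. The variable $U$ is fair and $p(t,w\mid u)/p(t,w)=1+ur(w)$, so (1) holds.

Set
$$Q_t^{(u)}=Q_t^0+(D(t)-d+ub)\,\chi G .$$
This is a probability measure, because $Q^0_t\ge G$ and $|D-d+ub|\le2b$. Let $Y_t$ be the quantile of $Q_t^{(U)}$ at an independent uniform level. Then $\mathbb E[Y_t\mid U]=\mu_0(t)+D(t)-d+Ub$, which gives the stated curve. Finally,
$$Q_{t,w}=Q_t^0+\big(D(t)-d+b\,r(w)\big)\chi G=Q_t^0+\big(D(t)-(D*\varphi)(w)\big)\chi G .$$
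The last term integrates to zero against $\varphi(t-w)\,dt$, so the law of $(W,Y)$ is unchanged. ∎

The same proof works for any error density, with $\mathbb E[D(T)\mid W=w]$ in place of $(D*\varphi)(w)$.

**Proof of Proposition 1.** Integrate Definition 1 against $\varphi(t-w)\,dt$. The law $\int Q_t\varphi(t-w)\,dt$ then has density in $[1/\Lambda,\Lambda]$ with respect to $P(Y\in\cdot\mid W=w)$. The CMSM interval contains the mean of every such law. Also,
$$\Lambda^{-1}\mu_0*\varphi\le\mu*\varphi\le\Lambda\,\mu_0*\varphi$$
almost everywhere, and hence everywhere by continuity. This gives (2).

For part 2, Gaussian convolution is injective on bounded functions, so the mean of $Q_{t,w}$ is $\mu_0(t)$ almost everywhere. Definition 1 and continuity give $\mu_0/\Lambda\le\mu\le\Lambda\mu_0$.

For part 3, it suffices to take $\Lambda\le2$. Apply Lemma 1 to $D(t)=\pm c\cos\Omega t$, for which $\|D*\varphi\|_\infty=ce^{-\Omega^2/2}$. Letting $\Omega\to\infty$ gives width at least $2c$. ∎

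**Proof of Lemma 2.** For bounded continuous nondecreasing $\mu$, Fubini's theorem gives
$$\int k^\pm\,(\mu*\varphi)=\int(k^\pm*\varphi)\,\mu=\mu(-\infty)+\int F^\pm\,d\mu .$$
Since $\mu(0)=\mu(-\infty)+\int\mathbf 1\{t<0\}\,d\mu$, these two quantities enclose $\mu(0)$. Now use (2) and $\widetilde\mu=\mu_0*\varphi$. The same identity for $\mu_0$ gives (3). ∎

**Proof of Proposition 2.** Let $p$ be the error density. Choose $B\in C_c^\infty(-1,1)$ with $B^{(j)}(0)>0$ and $\|B^{(j+1)}\|_\infty\le\mu_0'(0)/2$. Put $D(t)=hB^{(j)}(t/h)$. For small $h$, the function $\mu_0+D$ is nondecreasing. Integrating by parts $j$ times gives
$$\Big|\int D(t)p(t-w)\,dt\Big|\le h^{j+2}\|B\|_1\|p^{(j)}\|_\infty .$$
Take $h$ to be a small multiple of $(\Lambda-1)^{1/(j+2)}$. By Lemma 1, both $\mu_0(0)$ and $\mu_0(0)+hB^{(j)}(0)+O(\Lambda-1)$ are attainable. ∎

The lower bounds in Theorems 1 and 2 use Lemma 1 in the following form.

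**Lemma 3.** *Let $1<\Lambda\le2$ and $0\le g\,dt\le d\mu_0$. Let $\nu\ge0$ be a finitely supported measure, and put $D(t)=\nu(-\infty,t]-\int_{-\infty}^tg$. If $\|D\|_\infty<c$ and $\|D*\varphi\|_\infty<c(\Lambda-1)$, then $\omega(\Lambda)\ge\nu(\{0\})$.*

*Proof.* Define $D^+$ by spreading each atom $x$ of $\nu$ uniformly over $[x-\delta,x]$. Define $D^-$ by spreading it over $[x,x+\delta]$. Both functions $\mu_0+D^\pm$ are continuous and nondecreasing, and $D^+(0)-D^-(0)\ge\nu(\{0\})$. Moreover,
$$\|D^\pm\|_\infty\le\|D\|_\infty+\sup_t\int_t^{t+\delta}g,\qquad\|(D^\pm-D)*\varphi\|_\infty\le\delta\,\nu(\mathbb R).$$
So Lemma 1 applies to $D^\pm$ for small $\delta$. The two constants $d$ in its proof differ by at most $2\delta\nu(\mathbb R)$. Let $\delta\downarrow0$. ∎

## B Gauss-Hermite Quadrature and Brackets

Fix $\vartheta>0$. Constants in this appendix may depend on it, and $\operatorname{poly}(m)$ denotes a bound of the form $C(m+1)^C$. Put
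$$e_\vartheta(t)=e^{-t^2\sinh^2\vartheta/2},\qquad s^2=\frac2{\sinh2\vartheta},\qquad\tilde s^2=\coth\vartheta,\qquad v=1+\coth\vartheta .$$
Since $1/v=e^{-\vartheta}\sinh\vartheta$, we have
$$e^{-t^2/2s^2}=e_\vartheta(t)\,e^{-t^2/2v}. \tag{4}$$

Let $h_j(x)=(2^jj!\sqrt\pi)^{-1/2}H_j(x)e^{-x^2/2}$ be the Hermite functions. We use two orthonormal bases of $L^2(\mathbb R)$:
$$\psi_j(t)=s^{-1/2}h_j(t/s),\qquad\tilde\psi_j(w)=\tilde s^{-1/2}h_j(w/\tilde s).$$

Both $xh_j$ and $h_j'$ are combinations of $h_{j-1}$ and $h_{j+1}$, with coefficients at most $\sqrt{j+1}$ in size. Also $\|f\|_1\le C(\|f\|_2+\|xf\|_2)$ and $\|f\|_\infty\le\|f\|_2+\|f'\|_2$. Hence, for a fixed polynomial $q$ and any $f$ in the span of the first $j+1$ elements of either basis,
$$\|qf\|_1+\|qf\|_\infty+\|f'\|_1+\|f'\|_\infty\le\operatorname{poly}(j)\,\|f\|_2 . \tag{5}$$

**Lemma 4.** *For all $j\ge0$,*
$$\varphi*(e_\vartheta\psi_j)=e^{-\vartheta(j+1/2)}\tilde\psi_j,\qquad e_\vartheta\cdot(\varphi*\tilde\psi_j)=e^{-\vartheta(j+1/2)}\psi_j .$$

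*Proof.* The generating function
$$\Xi(x,z)=e^{-x^2/2+\sqrt2xz-z^2/2}=\pi^{1/4}\sum_jh_j(x)\frac{z^j}{\sqrt{j!}}$$
converges in $L^2(dx)$. Let $\rho^{-2}=s^{-2}+\sinh^2\vartheta=e^\vartheta\sinh\vartheta$. Then
$$1+\rho^2=\tilde s^2,\qquad\frac{\rho^2}{s\tilde s}=e^{-\vartheta},\qquad\frac{\rho^2}{s^2}=\frac{1+e^{-2\vartheta}}2 .$$
Completing the square gives
$$\int\varphi(w-t)e_\vartheta(t)\,\Xi(t/s,z)\,dt=\frac\rho{\tilde s}\exp\Big\{\frac{\rho^2z^2}{s^2}-\frac{z^2}2-\frac{(w-\sqrt2\rho^2z/s)^2}{2\tilde s^2}\Big\}=\frac\rho{\tilde s}\,\Xi(w/\tilde s,e^{-\vartheta}z).$$
Comparing coefficients proves the first identity. It is a singular value decomposition of the bounded operator $f\mapsto\varphi*(e_\vartheta f)$. Taking the adjoint proves the second. ∎

For odd $m$, let $x_i$ and $\lambda_i$ be the nodes and weights of the $m$-point Gauss rule for $e^{-t^2/2s^2}dt$, indexed so that $x_0=0$. The rule is exact for polynomials of degree at most $2m-1$. Let $\ell_m$ be the polynomial of degree $m-1$ that equals one at zero and vanishes at the other nodes.

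**Lemma 5.** *As $m\to\infty$ through odd values:*

1. *$\lambda_0\sim\pi s/\sqrt m$.*
2. *The functions $\lambda_0^{-1}\ell_m^2e^{-t^2/2s^2}$ are probability densities converging weakly to the point mass at zero, and $\|\ell_m^2e^{-t^2/2s^2}\|_2\le\operatorname{poly}(m)$.*
3. *$\sum_i\lambda_ie^{x_i^2/2s^2}\le C\sqrt m$.*

*Proof.* We use three classical facts [Sze75, §§6.32, 8.91, 15.3]. The zeros of $H_m$ satisfy $x^2\le2m+1$. The norms $\|h_m\|_\infty$ tend to zero. For the weight $e^{-x^2}$ and $m=2k+1$, the Gauss weight at zero is
$$\frac2{h_m'(0)^2}=\frac{\sqrt\pi\,4^k}{m\binom{2k}k}.$$

Substitute $t=\sqrt2sx$. Stirling's formula gives part 1.

Exactness of the rule shows that the function in part 2 integrates to one. In the variable $x$, this density is $h_m(x)^2/(2x^2)$. Its mass outside $[-\delta,\delta]$ is at most $\|h_m\|_\infty^2/\delta\to0$. It is bounded by $\|h_m'\|_\infty^2/2\le\operatorname{poly}(m)$, which gives the $L^2$ bound.

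For part 3, every even monomial has a nonnegative derivative of order $2m$. It therefore dominates its Hermite interpolant at the nodes, so the Gauss rule does not overestimate any even moment. Summing a power series gives
$$\sum_i\lambda_ie^{(1-1/m)x_i^2/2s^2}\le\int e^{-t^2/(2ms^2)}dt=s\sqrt{2\pi m}.$$
The omitted factor $e^{x_i^2/(2ms^2)}$ is at most $e^3$. ∎

**Lemma 6.** *Let $\ell$ be a polynomial of degree $N$ with $N$ distinct real zeros and $\ell(0)=1$. There is a bracket with*
$$F^+-F^-=\ell^2e^{-t^2/2v},\qquad\|k^\pm\|_1\le\operatorname{poly}(N)\,e^{2N\vartheta}\big(1+\|\ell^2e^{-t^2/2s^2}\|_2\big).$$

*Proof.* **Construction.** Put
$$F^\pm(t)=\Phi(-t/\sqrt v)+R^\pm(t)e^{-t^2/2v}.$$
By Hermite interpolation, there are unique polynomials $R^\pm$ of degree at most $2N$ such that

- $F^+(0)=1$ and $F^-(0)=0$;
- $F^\pm(x)=\mathbf 1\{x<0\}$ and $(F^\pm)'(x)=0$ at every zero $x$ of $\ell$.

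Uniqueness gives $R^+-R^-=\ell^2$. Both functions tend to $1$ at $-\infty$ and to $0$ at $+\infty$.

**Ordering.** The derivative $(F^+)'$ is $e^{-t^2/2v}$ times a nonzero polynomial of degree at most $2N+1$. The origin and the zeros of $\ell$ cut $\mathbb R$ into $N+2$ open intervals. On each of them, except the one with left endpoint zero, $F^+$ has equal limits at the two ends. Rolle's theorem gives $N+1$ critical points in addition to the $N$ prescribed ones. These are therefore all the zeros of $(F^+)'$, and they are simple.

On the exceptional interval, $F^+$ decreases from $1$ to $0$. The derivative changes sign at each of its zeros. Moving outward in either direction, every Rolle point is thus a maximum and every zero of $\ell$ is a minimum. So $F^+\ge\mathbf 1\{t<0\}$. The same argument applied to $1-F^-(-t)$ gives $F^-\le\mathbf 1\{t<0\}$.

**Norms.** By the ordering, $|F^\pm-\mathbf 1\{t<0\}|\le\ell^2e^{-t^2/2v}$. Also $|\Phi(-t/\sqrt v)-\mathbf 1\{t<0\}|\le e^{-t^2/2v}$. Hence $|R^\pm|\le\ell^2+1$.

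Fix either sign and expand $Re^{-t^2/2s^2}=\sum_{j\le2N}a_j\psi_j$. Then $\|a\|_2\le C+\|\ell^2e^{-t^2/2s^2}\|_2$. By (4) and Lemma 4,
$$Re^{-t^2/2v}=\varphi*f,\qquad f=\sum_{j\le2N}a_je^{\vartheta(j+1/2)}\tilde\psi_j .$$
Since $v=1+\tilde s^2$, we get $-F'=\varphi*k$ with $k=\varphi_{\tilde s}-f'$. This $k$ integrates to one, and (5) bounds its norm. ∎

## C Theorem 1

Fix $\eta\in(0,1)$, and recall that $\Lambda-1=e^{-L}$. If $m$ is odd and $2m\vartheta=aL+O(1)$ for a constant $a>0$, Lemma 5 gives
$$\lambda_0\sim2\pi\sqrt{\frac{\vartheta}{aL\sinh2\vartheta}} . \tag{6}$$

### C.1 Lower bound

Take $\vartheta>\theta$. The function $f=\mu_0'/e_\vartheta$ is continuous, and $f(t)\ge c_1e^{c_2t^2}$ for some $c_1,c_2>0$.

**A minorant of the slope.** Choose $A$ so large that
$$(1-\eta/2)f(0)\Big(\frac{\sin At}{At}\Big)^2\le f(t)\qquad\text{for all }t.$$
The Taylor polynomials of $\sin(At)/(At)$ converge locally uniformly and are bounded by $e^{A|t|}$. They therefore converge uniformly after division by $\sqrt f$. For a Taylor polynomial $P$ of high enough degree, $q=(1-\eta)f(0)P^2$ satisfies $0\le q\le f$. Thus $g=qe_\vartheta$ satisfies
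$$0\le g\le\mu_0',\qquad g(0)=(1-\eta)\mu_0'(0).$$

**The staircase.** Define
$$\nu_m=\sum_i\lambda_ie^{x_i^2/2s^2}g(x_i)\,\delta_{x_i},\qquad\Delta_m=\nu_m-g\,dt,\qquad D_m(t)=\Delta_m(-\infty,t].$$
Let $\mathcal E_m(u)=\sum_i\lambda_ie^{x_i^2/2s^2}u(x_i)-\int u$ be the error of the reweighted rule. Exactness gives $\mathcal E_m(q\psi_j)=0$ for $j<2m-\deg q$. By (5) and part 3 of Lemma 5, $|\mathcal E_m(q\psi_j)|\le\sqrt m\operatorname{poly}(j)$ for all $j$.

Lemma 4 gives the expansion
$$e_\vartheta(t)\varphi(w-t)=\sum_je^{-\vartheta(j+1/2)}\tilde\psi_j(w)\psi_j(t).$$
After multiplication by $q(t)$, it converges both uniformly and in $L^1(dt)$, by (5). Applying $\mathcal E_m$ term by term yields
$$\Delta_m*\varphi=\sum_{j\ge2m-\deg q}e^{-\vartheta(j+1/2)}\,\mathcal E_m(q\psi_j)\,\tilde\psi_j .$$
Since $(D_m*\varphi)(w)=\int_{-\infty}^w\Delta_m*\varphi$, another use of (5) gives
$$\|D_m*\varphi\|_\infty\le\|\Delta_m*\varphi\|_1\le\operatorname{poly}(m)\,e^{-2m\vartheta}. \tag{7}$$

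By (7), the Fourier transform of $\nu_m$ converges pointwise to that of $g$. Lévy's continuity theorem gives $\nu_m\to g\,dt$ weakly. The limiting distribution function is continuous, so $\|D_m\|_\infty\to0$.

**Conclusion.** Choose odd $m$ with $2m\vartheta=(1+\eta)L+O(1)$. Then (7) is $o(\Lambda-1)$. For $\Lambda$ near one, Lemma 3 gives
$$\omega(\Lambda)\ge(1-\eta)\mu_0'(0)\lambda_0.$$
Apply (6), and let $\eta\downarrow0$ and $\vartheta\downarrow\theta$. This argument includes $\theta=0$.

### C.2 Upper bound for $\theta>0$

Take $0<\vartheta<\theta$, so that $\mu_0'/e_\vartheta$ is bounded and continuous. Choose odd $m$ with $2m\vartheta=(1-\eta)L+O(1)$, and apply Lemma 6 to $\ell_m$. By (4) and part 2 of Lemma 5, the first term of (3) is
$$\int\ell_m^2\,e^{-t^2/2s^2}\,\frac{\mu_0'}{e_\vartheta}\,dt\sim\lambda_0\,\mu_0'(0).$$
The second term is at most
$$e^{-L}\operatorname{poly}(m)\,e^{2m\vartheta}\le\operatorname{poly}(L)\,e^{-\eta L}=o(L^{-1/2}).$$
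Apply (6), and let $\eta\downarrow0$ and $\vartheta\uparrow\theta$.

### C.3 Upper bound for $\theta=0$

Let $K(x)=(\sin\pi x/\pi x)^2$. By [Vaa85, Lemma 5 and Theorem 6], there is a real entire function $V$ with $|V-\operatorname{sgn}|\le K$ on $\mathbb R$, whose derivative is integrable and has spectrum in $[-2\pi,2\pi]$. Here spectrum refers to angular frequency. The derivative $K'$ has the same two properties.

Put $\Omega=\sqrt{2(1-\eta)L}$ and
$$F^\pm(t)=\tfrac12\big\{1-V(\Omega t/2\pi)\pm K(\Omega t/2\pi)\big\}.$$
These functions enclose $\mathbf 1\{t<0\}$ and have the required limits. Their derivatives have spectrum in $[-\Omega,\Omega]$ and $L^1$ norms that do not depend on $\Omega$.

Let $\zeta$ be the trapezoid equal to one on $[-\Omega,\Omega]$ and zero outside $[-\Omega-1,\Omega+1]$. Let $J$ have Fourier transform $\zeta(\xi)e^{\xi^2/2}$. By Plancherel's theorem,
$$\|J\|_1\le C(\|\hat J\|_2+\|\hat J'\|_2)\le e^{\Omega^2/2+O(\Omega)}.$$
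Then $k^\pm=-(F^\pm)'*J$ satisfies $k^\pm*\varphi=-(F^\pm)'$, so we have a bracket. The second term of (3) is at most $e^{-\eta L+O(\sqrt L)}$.

The first term of (3) is $\int K(\Omega t/2\pi)\mu_0'(t)\,dt$. The kernels $(\Omega/2\pi)K(\Omega t/2\pi)$ form an approximate identity and tend to zero uniformly away from the origin. Since $\mu_0'$ is continuous and integrable, this term is asymptotic to $2\pi\mu_0'(0)/\Omega$. Letting $\eta\downarrow0$ gives
$$\limsup_{\Lambda\downarrow1}\sqrt L\,\omega(\Lambda)\le\sqrt2\,\pi\mu_0'(0).\qquad∎$$

## D Theorem 2

Let $g=\mu_0'\mathbf 1_{(t_-,t_+)}$, so that $\int g\le1$. Let $p_j$ be its orthonormal polynomials, and put
$$\gamma_m=\min\Big\{\int\ell^2g:\ \deg\ell\le m-1,\ \ell(0)=1\Big\}.$$
We use two published results.

- If $p_{m-1}(0)\ne0$, the minimizer has degree $m-1$ and distinct real zeros. There is also a nonnegative measure $\nu_m$, supported on those zeros and the origin, that has mass $\gamma_m$ at the origin and the same moments as $g$ through order $2m-2$ [Akh65, Chapter 1].
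- For an integrable weight that is continuous and positive on $(t_-,t_+)$, we have $m\gamma_m\to\pi\sqrt{-t_-t_+}\,g(0)$ [MNT91; Lub09, Theorem 2.1].

Consecutive orthogonal polynomials have no common zero. So the condition $p_{m-1}(0)\ne0$ holds for at least one of any two consecutive values of $m$, and we use only such values. Fix $\eta\in(0,1)$.

**Lower bound.** Let $D_m(t)=\nu_m(-\infty,t]-\int_{-\infty}^tg$. Since $g$ has compact support, the method of moments gives $\nu_m\to g\,dt$ weakly. Hence $\|D_m\|_\infty\to0$.

Put $N=2m-2$ and $M=\max(-t_-,t_+)$. For a standard normal $Z$, Fourier inversion gives
$$\|\Phi^{(N)}\|_\infty\le\mathbb E|Z|^{N-1}\le\mathbb EZ^N\le\sqrt{N!}.$$
Expand $\Phi(w-t)$ in $t$ through degree $N-1$. The polynomial part has the same integral under $\nu_m$ and $g$. The remainder is at most $t^N/\sqrt{N!}$ in absolute value, and the moments of order $N$ also agree. Therefore
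$$|(D_m*\varphi)(w)|=\Big|\int\Phi(w-t)\,(d\nu_m-g\,dt)\Big|\le\frac{2M^N}{\sqrt{N!}}=e^{-m\log m+O(m)} .$$
For $m=(1+\eta)L/\log L+O(1)$, this is $o(\Lambda-1)$. Lemma 3 gives $\omega(\Lambda)\ge\gamma_m$ for $\Lambda$ near one. Let $\eta\downarrow0$.

**Upper bound.** Now suppose that $d\mu_0=g\,dt$. Apply Lemma 6, with $\vartheta=1$, to the minimizer $\ell$. The first term of (3) is at most $\int\ell^2g=\gamma_m$.

The weight $g$ is bounded below on some interval $[-\delta,\delta]$, and $\gamma_m\le1$. So the coefficients of $\ell$ in the orthonormal Legendre basis of that interval are bounded. The Legendre recurrence then gives $|\ell(t)|\le C^m(1+|t|)^m$ on $\mathbb R$. It follows that
$$\|\ell^2e^{-t^2/2s^2}\|_2\le e^{m\log m+O(m)},$$
and Lemma 6 gives a bound of the same form for $\|k^\pm\|_1$.

For $m=(1-\eta)L/\log L+O(1)$, the second term of (3) is at most $e^{-\eta L+o(L)}$. Hence $\omega(\Lambda)\le(1+o(1))\gamma_m$. Let $\eta\downarrow0$. ∎
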